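# A short convergence proof for isospectral learning with exciting signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dehaene and Vandewalle stated that the double bracket flow, driven by a signal in a $k$-dimensional subspace, learns that subspace as its principal eigenspace, if the principal eigenvalue has multiplicity $k$ and the initial state avoids a thin set. Their only richness assumption is that every tail of the signal spans the subspace. We show that this is not enough, and we prove their full conclusion for every signal for which it is true. These are the signals for which the linear LMS rule converges. They include bounded persistently exciting signals and, under the original span assumption, periodic signals and presentations of finitely many patterns with a minimum duration. The convergence proof uses Liouville's formula once and variation of constants once. It also identifies the thin set.

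## 1. Introduction

A learning rule prescribes how individual weights change, and a convergence proof has to deduce from this what the network as a whole will store. In the rule of Dehaene and Vandewalle [1], the *local* updates are products of signals at the nodes. The *global* effect is a rotation of the eigenvectors of a symmetric weight matrix $H\in\mathbb R^{n\times n}$, steered by a piecewise continuous teaching signal $p(t)$ in a $k$-dimensional subspace $\mathcal P$.

We say that the flow *learns* $\mathcal P$ if $H(t)$ converges to a matrix with the same eigenvalues as $H_0=H(0)$, whose eigenspace for the largest eigenvalue $\lambda$ is $\mathcal P$. Theorem 1 of [1] asserts that this happens if $\lambda$ has multiplicity $k$, if $H_0$ lies outside certain thin manifolds of unstable trajectories, and if

$$\operatorname{span}\{p(t)\mid t>t_0\}=\mathcal P\qquad\text{for all }t_0>0. \tag{1}$$

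Taken literally, the assertion is false, even for signals of amplitude bounded away from zero (section 2.3). We therefore replace (1) by a condition on $p$ that is necessary as well as sufficient. Nothing else is weakened. The smaller eigenvalues are arbitrary, the signal need not be bounded or smooth, and the whole matrix converges.

For the proof, [1] refers to an internal report [2]. We have not been able to consult that report and know of no other proof, so our comparison is with the arguments for related flows. For a double bracket flow with a constant parameter [3], one uses the gradient structure, classifies the equilibria, linearizes at each of them, and discards the stable manifolds of the unstable ones. See [4], and [5] for a recent treatment with repeated eigenvalues. That route relies on the flow being autonomous, and we need none of its steps. One determinant shows that the learning error is integrable. Each non-principal eigenvector then obeys the LMS rule up to an integrable term, and this gives convergence.

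The closest earlier work is that of Zhang and Balzano [6]. They use the monotonicity of the same determinant, together with a second measure of error, to prove global convergence of the discrete subspace algorithm GROUSE with random inputs. What we add is the exact evolution of this determinant along the isospectral flow, for any spectrum, and the resulting reduction to the linear rule. The linear rule itself is classical [7, 8], and [9] studies it without persistent excitation. We prove the facts about it that we use, and claim no novelty for them.

## 2. Theory

### 2.1. The flow and the linear rule

The flow of [1] is

$$\dot H=H^2pp^T-2Hpp^TH+pp^TH^2. \tag{2}$$

Throughout, $p:[0,\infty)\to\mathcal P$ is piecewise continuous, and is taken right continuous at its jumps. The matrix $H_0$ is symmetric, and its largest eigenvalue $\lambda$ has multiplicity $k=\dim\mathcal P$. We assume $k<n$, since otherwise $H\equiv\lambda I$. The columns of $U\in\mathbb R^{n\times k}$ are an orthonormal basis of $\mathcal P$, and $\Pi=UU^T$. We write $\mathcal M$ for the manifold of symmetric matrices with the same eigenvalues as $H_0$. Two elementary properties are needed.

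1\) *The flow rotates an orthonormal frame.* Put $A=\lambda I-H$. Then (2) reads $\dot H=\Omega H-H\Omega$, where $\Omega=App^T-pp^TA$ is skew symmetric. Let $\Theta=(\theta_1,\dots,\theta_n)$ solve $\dot\Theta=\Omega\Theta$, starting from orthonormal eigenvectors of $A(0)$ with eigenvalues

$$0=\mu_1=\dots=\mu_k<\mu_{k+1}\le\dots\le\mu_n.$$

Both $\Theta^T\Theta$ and $\Theta^TH\Theta$ have derivative zero. So $H$ stays in the compact set $\mathcal M$ and exists for all $t\ge0$, the $\theta_i$ stay orthonormal, and

$$A=\sum_{i>k}\mu_i\theta_i\theta_i^T,\qquad \dot\theta_i=-\mu_i\,pp^T\theta_i+App^T\theta_i. \tag{3}$$

2\) *The linear rule does not increase lengths.* The error of the LMS (or delta) rule with gain $\mu>0$ obeys

$$\dot w=-\mu\,pp^Tw. \tag{4}$$

Since $\frac{d}{dt}|w|^2=-2\mu(p^Tw)^2$, we have $\int_0^\infty(p^Tw)^2<\infty$, and the transition matrix satisfies $\|\Phi_\mu(t,s)\|\le1$ for $t\ge s$. This matrix maps $\mathcal P$ onto itself and fixes every vector of $\mathcal P^\perp$.

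Condition (1) says that no nonzero solution of (4) in $\mathcal P$ is eventually constant. We call $p$ *exciting* if every solution of (4) in $\mathcal P$ tends to zero, for every $\mu>0$. Equivalently,

$$\lim_{t\to\infty}\Phi_\mu(t,s)=I-\Pi\qquad(\mu>0,\ s\ge0). \tag{5}$$

Section 2.3 shows that it is enough to test one gain, and section 2.4 verifies the condition for the usual teaching signals.

**Theorem 1** *Let $p$ be exciting, and let the largest eigenvalue of $H_0$ have multiplicity $k=\dim\mathcal P$. Then (2) learns $\mathcal P$ if and only if the principal eigenspace of $H_0$ contains no nonzero vector orthogonal to $\mathcal P$. The excluded states form a finite union of manifolds of lower dimension in $\mathcal M$. This union is invariant, and every trajectory in it is unstable.*

### 2.2. Proof of Theorem 1

*The principal eigenvectors.* Put $X=(\theta_1,\dots,\theta_k)$ and $d=|\det U^TX|$. Then $d\le1$, and the condition on $H_0$ says that $d(0)>0$. From (3) and $p^T=p^TUU^T$,

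$$\frac{d}{dt}(U^TX)=(U^TApp^TU)\,(U^TX).$$

The first factor has trace $p^TAp\ge0$. Liouville's formula gives

$$d(t)=d(0)\exp\int_0^tp^TAp. \tag{6}$$

Assume $d(0)>0$. Since $d(t)\le1$,

$$\int_0^\infty p^TAp\le-\log d(0)<\infty. \tag{7}$$

*The other eigenvectors.* Let $i>k$. By (3), $\theta_i$ obeys the linear rule with gain $\mu_i$, forced by the term $App^T\theta_i$. Since $\mu_i\,p^T\theta_i=(Ap)^T\theta_i$,

$$|App^T\theta_i|\le\frac{|Ap|^2}{\mu_i}\le\frac{\mu_n}{\mu_i}\,p^TAp.$$

Variation of constants and $\|\Phi_{\mu_i}\|\le1$ give

$$|\theta_i(t)-\Phi_{\mu_i}(t,s)\theta_i(s)|\le\frac{\mu_n}{\mu_i}\int_s^\infty p^TAp\qquad(t\ge s). \tag{8}$$

Let $z$ be any limit point of the unit vector $\theta_i(t)$ as $t\to\infty$. By (5), the right side of (8) also bounds $|z-(I-\Pi)\theta_i(s)|$. By (7), it follows that

$$z=\lim_{s\to\infty}(I-\Pi)\theta_i(s).$$

Thus there is only one limit point, and it lies in $\mathcal P^\perp$. The vectors $\theta_{k+1},\dots,\theta_n$ therefore converge to an orthonormal basis of $\mathcal P^\perp$. By (3), $A$ converges to a matrix with the same eigenvalues and with kernel $\mathcal P$. So the flow learns $\mathcal P$.

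*The excluded states.* On $\mathcal M$ we have $XX^T=\prod_{i>k}(I-A/\mu_i)$. Hence $d^2=\det(U^TXX^TU)$ is a polynomial in the entries of $H$, equal to $1$ when the principal eigenspace is $\mathcal P$. By (6) its zero set is invariant, so no trajectory in that set learns $\mathcal P$.

As an orbit of $SO(n)$, the manifold $\mathcal M$ is connected and analytic, so the zero set has empty interior in $\mathcal M$. Like every real algebraic set, it is a finite union of manifolds [10], and these must then have lower dimension. Finally, arbitrarily near each of its points there start trajectories with $d\to1$, which proves instability. ∎

Geometrically, $d$ is the volume of the projection onto $\mathcal P$ of a unit cube in the principal eigenspace. The error $p^TAp$ is the logarithmic growth rate of this volume. The volume cannot exceed $1$, so the total error (7) is finite for every signal, exciting or not.

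### 2.3. Necessity of the condition on the signal

Consider $n=2$, $k=1$ and $p(t)=(e^{-t},0)^T$, which satisfies (1). With $\theta_1=(\cos\varphi,\sin\varphi)^T$, equation (3) becomes

$$\dot\varphi=-\mu_2e^{-2t}\sin\varphi\cos\varphi.$$

If $\cos\varphi(0)=0$ nothing moves, and otherwise $\tan\varphi(t)\to e^{-\mu_2/2}\tan\varphi(0)$. The flow learns $\mathcal P$ only if $\mathcal P$ was the principal eigenspace from the start. This refutes the statement as printed in [1]. The estimate (8) shows that the statement fails for every signal not covered by our Theorem 1.

**Theorem 2** *Suppose that $p$ is not exciting. For every spectrum whose largest eigenvalue has multiplicity $k<n$, there is a nonempty open set of initial states in $\mathcal M$ from which (2) does not learn $\mathcal P$.*

*Proof.* We first show that the gain does not matter. Suppose that all solutions of (4) in $\mathcal P$ tend to zero for one gain $\mu$. Let $w$ be a solution in $\mathcal P$ for another gain $\nu$, and let $y$ be the solution for gain $\mu$ with $y(s)=w(s)$. With $a=p^T(w-y)$ and $b=p^Tw$,

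$$\frac{d}{dt}|w-y|^2=2(\mu-\nu)ab-2\mu a^2\le\frac{(\mu-\nu)^2}{2\mu}\,b^2.$$

Since $y\to0$, we get $\lim|w|^2\le\frac{(\mu-\nu)^2}{2\mu}\int_s^\infty b^2$. Letting $s\to\infty$ gives $w\to0$.

As $p$ is not exciting, convergence must therefore fail for the gain $\mu_n$. There are a unit vector $u_1\in\mathcal P$ and $\rho>0$ with $|\Phi_{\mu_n}(t,0)u_1|\ge\rho$ for all $t\ge0$. The estimates (7) and (8) did not use excitation. For $d(0)>0$, $i=n$ and $s=0$ they give

$$|\Pi\theta_n(t)|\ \ge\ \inf_{\tau\ge0}|\Pi\,\Phi_{\mu_n}(\tau,0)\,\theta_n(0)|+\log d(0). \tag{9}$$

Extend $u_1$ to an orthonormal basis $u_1,\dots,u_n$ whose first $k$ vectors span $\mathcal P$. Take

$$\theta_1(0)=u_1\cos\delta-u_n\sin\delta,\qquad\theta_n(0)=u_1\sin\delta+u_n\cos\delta,$$

and $\theta_i(0)=u_i$ for the other $i$. The right side of (9) is then at least $\rho\sin\delta+\log\cos\delta$, which is positive for small $\delta>0$. It stays positive for nearby frames, because the infimum is 1-Lipschitz in $\theta_n(0)$. These frames give an open subset of $\mathcal M$, since the map from frames to matrices is a submersion. No state in this subset learns $\mathcal P$, for that would imply $\mu_n\Pi\theta_n=\Pi A\theta_n\to0$. ∎

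A lower bound on the amplitude does not repair (1). Let $e_1,e_2$ be an orthonormal basis of a plane $\mathcal P\subset\mathbb R^3$, and put

$$\psi=\log(1+t),\qquad u=e_1\cos\psi+e_2\sin\psi,\qquad v=-e_1\sin\psi+e_2\cos\psi.$$

The signal $p=u/(1+t)-v$ has $1\le|p|\le\sqrt2$ and makes infinitely many full turns, so it satisfies (1). But $w=e^{1/(1+t)}u$ solves (4) with $\mu=1$, and $|w|\to1$. So Theorem 2 applies.

### 2.4. Application to the usual teaching signals

In adaptive filtering the signal is usually assumed persistently exciting. In an associative memory it runs through a finite list of patterns. Both situations fall under Theorem 1.

**Proposition 3** *The signal $p$ is exciting in each of the following cases.*

*a) There are $\alpha,\beta>0$ and intervals $I_j$, with left endpoints $s_j\to\infty$, such that*

$$\int_{I_j}|p|^2\le\beta,\qquad\int_{I_j}(p^Tv)^2\ge\alpha|v|^2\quad\text{for all }v\in\mathcal P.$$

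*b) The signal satisfies (1), takes finitely many values, and is constant on successive intervals $[t_j,t_{j+1})$ of length at least $\tau>0$.*

The argument for a) is the standard one for persistent excitation, cf. [7, 8]. The argument for b) follows the familiar finite-dimensional one for products of projections in arbitrary order, cf. [11].

*Proof.* Let $w$ solve (4) in $\mathcal P$. Since $|w|$ is nonincreasing, it suffices to show that $0$ is a limit point of $w$.

a) Put $\varepsilon_j=\|p^Tw\|_{L^2(I_j)}$, which tends to $0$. By (4) and the Cauchy–Schwarz inequality, $|w(t)-w(s_j)|\le\mu\sqrt\beta\,\varepsilon_j$ on $I_j$. Hence

$$\sqrt\alpha\,|w(s_j)|\le\|p^Tw(s_j)\|_{L^2(I_j)}\le(1+\mu\beta)\,\varepsilon_j\to0.$$

b) Write $p_j=p(t_j)$ and $w_j=w(t_j)$. On $[t_j,t_{j+1})$ we have $p^Tw=e^{-\mu|p_j|^2(t-t_j)}p_j^Tw_j$. The $p_j$ are bounded and the intervals have length at least $\tau$, so $\int_0^\infty(p^Tw)^2<\infty$ implies $p_j^Tw_j\to0$.

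Let $z\in\mathcal P$ be a limit point of the $w_j$. Since $p_j^Tz$ takes finitely many values, there are $\eta>0$ and $J$ such that $j\ge J$ and $|w_j-z|<\eta$ force $p_j^Tz=0$. In that case $w-z$ also solves (4) on $[t_j,t_{j+1})$, so $|w_{j+1}-z|<\eta$. By induction, $p_j^Tz=0$ for all large $j$, and (1) gives $z=0$. ∎

Case a), with intervals of a fixed length, contains all bounded signals that are persistently exciting on $\mathcal P$. With intervals of one period, it contains all periodic signals satisfying (1). Case b) allows binary patterns to be presented in any order, with arbitrarily long waits between repetitions. For periodic signals and for such pattern presentations, the theorem of [1] thus holds exactly as printed.
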